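# Recursive Risk Optimization in Discounted MDPs with a Biasable Simulator: Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a discounted MDP under the recursive entropic risk measure (ERM) from a generative model takes a number of samples exponential in $|\beta|H$, where $\beta$ is the risk parameter and $H=1/(1-\gamma)$. We show that this cost comes from the way transitions are sampled. Suppose that the learner may multiply the odds of the next states by factors of its choice, up to a ratio $\Lambda$, and still observes only the sampled state. For both signs of $\beta$ and every $\Lambda\ge1$, we prove that the minimax sample complexity of learning an $\varepsilon$-optimal policy is

$$\widetilde\Theta\left(\frac{SA}{\varepsilon^2}\left[H^2\min\Big\{H,\frac1{|\beta|},\frac1{\beta^2}\Big\}+\frac{H\,(e^{|\beta|H}-1-|\beta|H)}{\Lambda\beta^2}\right]\right)$$

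when $\varepsilon\lesssim\min\{H,1/|\beta|\}$ and $S\gtrsim\sqrt H$. The ordinary generative model is the case $\Lambda=1$. For large $\Lambda$ the exponential disappears, and risk-sensitive learning becomes *easier* than risk-neutral learning. We also show that, with sufficient bias, every law-invariant convex risk measure that is continuous in the probabilities can be learned from $\widetilde O(SAH^4/\varepsilon^2)$ samples. The risk measure enters this bound only through an iterated logarithm, and the rate is tight for CVaR.

## 1 Introduction

Reinforcement learning (RL) usually ranks policies by their expected discounted return. When rare outcomes matter, the expectation is replaced by a risk measure. Applying it at every step gives a *recursive* objective, for which Bellman equations hold and stationary policies are optimal.

Recursive objectives can be very expensive to learn. Mortensen and Talebi [1] proved that recursive ERM requires a number of samples exponential in $|\beta|H$, even with a generative model. They concluded that the problem is fundamentally harder than its risk-neutral counterpart. Bahrami, Mortensen and Talebi [2] later obtained upper bounds with the same exponent.

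The hard instance in [1] rests on one transition of probability $e^{-|\beta|H}$, and the learner spends its budget waiting for it. In reliability testing and rare-event simulation, one would make that transition more likely and correct for the change afterwards. We therefore ask how much of the price of risk sensitivity belongs to the objective, and how much to the simulator.

To separate the two, we let the learner attach a weight $w(s')\in[1,\Lambda]$ to each next state. The simulator returns a state drawn with probability proportional to $P(s'|s,a)w(s')$. It reveals neither a probability nor the normalizing constant. This idealizes several situations:

- tests in which unknown competing failure rates are accelerated by known factors;
- black-box softmax samplers that accept a logit bias;
- logging systems that retain a transition with a probability depending on its outcome, and charge only for retained transitions.

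Using such access well is itself a learning problem. The states to favor depend on the unknown value function, and the appropriate strength depends on the unknown probabilities.

### 1.1 Main Contributions and Paper Organization

Define

$$\mathfrak C:=H^2\min\Big\{H,\frac1{|\beta|},\frac1{\beta^2}\Big\}+\frac{H\,(e^{|\beta|H}-1-|\beta|H)}{\Lambda\beta^2}.\tag{1}$$

We give a model-based algorithm, Trust-Region $Q$-Value Iteration (TR-QVI), that learns an $\varepsilon$-optimal policy and $Q$-function under ERM from $\widetilde O(SA\mathfrak C/\varepsilon^2)$ samples (Theorem 1). We prove a matching lower bound for policy learning, against arbitrary adaptive weights (Theorem 3).

The bias thus divides the exponential term by $\Lambda$. Once $\Lambda\ge e^{|\beta|H}$, only the first term of (1) matters, and it is nonincreasing in $|\beta|$. For fixed $\beta\ne0$, the horizon dependence is then $H^2$. Risk-neutral learning still needs $H^3$ with the same simulator.

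We then treat general risk measures. Theorem 2 gives a bound of $\widetilde O(SAH^4/\varepsilon^2)$ that covers CVaR, entropic value-at-risk (equivalently, KL-robust MDPs), and all optimized certainty equivalents (OCEs) with finite utility. Theorem 4 shows that this uniform rate cannot be improved.

| Objective | Simulator | Policy learning, in units of $SA/\varepsilon^2$ |
|---|---|---|
| ERM | ordinary | $\widetilde\Omega(e^{\lvert\beta\rvert H}/\beta^2)$ [1], exponent matched in [2] |
| ERM | any $\Lambda\ge1$ | $\widetilde\Theta(\mathfrak C)$ (Theorems 1, 3) |
| ERM, $\lvert\beta\rvert\le1/H$ | any $\Lambda\ge1$ | $\widetilde\Theta(H^3)$ |
| ERM, $1/H\le\lvert\beta\rvert\le1$ | $\Lambda\ge e^{\lvert\beta\rvert H}$ | $\widetilde\Theta(H^2/\lvert\beta\rvert)$ |
| ERM, $\lvert\beta\rvert\ge1$ | $\Lambda\ge e^{\lvert\beta\rvert H}$ | $\widetilde\Theta(H^2/\beta^2)$ |
| OCE with utility $\mathsf u$ | ordinary | $\widetilde O(H^4\mathsf u(-H)^2)$ [3] |
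| General risk measure | large $\Lambda$ | $\widetilde O(H^4)$, tight for CVaR (Theorems 2, 4) |

*Table 1. Summary of the bounds.*

Section 2 discusses related work, and Section 3 sets up the problem. Section 4 describes TR-QVI. The upper bounds are stated in Section 5 and proved in Section 6. Section 7 contains the lower bounds, and Section 8 concludes. The remaining proofs are in the appendices.

## 2 Related Work

**Risk-neutral discounted RL.** With an ordinary generative model, the minimax rate is $\widetilde\Theta(SAH^3/\varepsilon^2)$ [7, 8, 9, 10]. We use the leave-one-out argument of Agarwal, Kakade and Yang [8], and the monotone variance-reduced value iteration of Sidford et al. [9]. Jin et al. [11] truncate value updates to control variance. We restrict the updates so that the sampling weights stay valid.

**Risk-sensitive RL.** The closest works are [1, 2] for ERM and [3] for OCEs. The exponential form of the Bellman equation is exploited in [12], and Essakine and Vernade [4] obtain tight bounds for episodic entropic policy identification. Iterated CVaR and KL-robust MDPs are studied in [5] and [6]. These works draw transitions from the nominal kernel. At $\Lambda=1$ and $|\beta|H\ge1$, Theorem 3 raises the policy-learning lower bound of [1] by a factor of $H$, up to logarithms.

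**Biased sampling.** Our one-step estimator is the classical inverse-weight estimator for biased samples [13]. Weights that cover both a distribution and its exponential tilt come from umbrella sampling and defensive importance sampling [14, 15]. Our calibration step is related to Bennett's acceptance ratio method [16].

Adaptive changes of measure have been used for Markov chains [17], for rare events in RL [18], and for CVaR policy gradients [19, 20]. Those methods use known likelihood ratios and, to our knowledge, have no minimax guarantees for policy learning. Conditional sampling [21] is a related access model. It does not help on the instance of [1], where conditioning returns either an ordinary sample or a predetermined state.

## 3 Background

**Notation.** We write $p(f)=\sum_sp(s)f(s)$, and $\|\cdot\|$ is the max-norm. Scalar functions act on vectors coordinatewise. The letter $C$ denotes an absolute constant that may change between occurrences, and $\asymp$ denotes equality up to absolute constants. The notations $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

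### 3.1 Risk Preferences

For $\beta\neq0$, the ERM of a bounded reward $X$ is $\rho(X)=-\beta^{-1}\log\mathbb E e^{-\beta X}$. It is risk-averse for $\beta>0$ and risk-seeking for $\beta<0$.

Let $I_X(t)=\mathbb E(t-X)_+$. Following [22], we call a functional $\rho$ *consistent* if $\rho(0)=0$, $\rho(X+m)=\rho(X)+m$ for constants $m$, and

$$I_Y(t)\le I_X(t)\ \text{ for all }t\quad\Longrightarrow\quad\rho(Y)\ge\rho(X).$$

Every normalized law-invariant convex risk measure on an atomless space is consistent, once its sign is chosen so that larger is better [23, 24].

### 3.2 Discounted MDPs and Value Functions

An MDP has states $\mathcal S$ and actions $\mathcal A$, of sizes $S$ and $A$. It has known rewards $R(s,a)\in[0,1]$, unknown transitions $P_{s,a}$, and discount factor $\gamma\in(0,1)$. Write $\rho_{s,a}(V)=\rho(V(s'))$ for $s'\sim P_{s,a}$. As in [1], the values are given by

$$Q^*(s,a)=R(s,a)+\gamma\rho_{s,a}(V^*),\qquad V^*(s)=\max_aQ^*(s,a),$$

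$$V^\pi(s)=R(s,\pi(s))+\gamma\rho_{s,\pi(s)}(V^\pi).$$

The associated operators are monotone $\gamma$-contractions, so the solutions are unique and lie in $[0,H]$.

### 3.3 Learning Performance

**Definition 1 (Biasable simulator).** A simulator of *strength* $\Lambda\in[1,\infty]$ accepts a pair $(s,a)$ and a finite weight function $w:\mathcal S\to[1,\Lambda]$. It returns an independent sample from

$$P^w_{s,a}(s')=\frac{P_{s,a}(s')\,w(s')}{P_{s,a}(w)}.$$

An algorithm may choose its queries adaptively. It is *$(\varepsilon,\delta)$-policy-correct* if, on every MDP, it outputs $\pi:\mathcal S\to\mathcal A$ satisfying $\|V^*-V^\pi\|\le\varepsilon$ with probability at least $1-\delta$. Value-correctness is defined likewise through $\|Q^*-\widehat Q\|$. The sample complexity $T$ is the maximal number of calls.

## 4 Trust-Region $Q$-Value Iteration

We first put both signs of $\beta$ in one form. Let

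$$b=|\beta|,\qquad B=bH,\qquad \mu=\min\{B,1\},\qquad\bar\varepsilon=b\varepsilon,$$

$$\Gamma=\min\{B^2,B,H\}+\frac{e^B-1-B}{\Lambda}.$$

Then $\mathfrak C/\varepsilon^2=H\Gamma/\bar\varepsilon^2$. Change variables as follows.

- If $\beta>0$, put $x=-bV$, $c_{s,a}=bR(s,a)$, and $\operatorname{opt}=\min$.
- If $\beta<0$, put $x=b(V-H)$, $c_{s,a}=b(1-R(s,a))$, and $\operatorname{opt}=\max$.

In both cases $x\in\mathcal X:=[-B,0]^{\mathcal S}$ and $c_{s,a}\in[0,b]$. With $\ell_p(x)=\log p(e^x)$, the Bellman operator becomes

$$G_{s,a}(x)=\gamma\ell_{P_{s,a}}(x)-c_{s,a},\qquad(\mathcal Tx)(s)=\operatorname{opt}_aG_{s,a}(x).$$

We write $x^*$ and $x^\pi$ for the transformed values. Accuracy $\varepsilon$ for $V$ means accuracy $\bar\varepsilon$ for $x$.

Given samples $s_1,\dots,s_N$ from $p^w$, we estimate $p$ by the probability vector $\widehat p$ defined by

$$\widehat p(f)=\frac{\sum_if(s_i)/w(s_i)}{\sum_i1/w(s_i)}.\tag{2}$$

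The operators $\widehat G$ and $\widehat{\mathcal T}$ are built from these estimates. TR-QVI uses the weights

$$w_{x,z}=\min\{\max\{e^{x-z},1\},\Lambda\},\qquad z\in\mathbb R.$$

Below, $L\ge1$ is a confidence parameter, and $C_1,C_2$ are large absolute constants.

**Algorithm 1: Calibrate$(s,a,x)$**, for $x\in[-B',0]^{\mathcal S}$, with $B'=B$ by default.

1. Start with the interval $[-B',0]$.
2. While its length exceeds 2, let $z$ be its midpoint. Draw $\lceil C_1(1+e^{B'}/\Lambda)L\rceil$ samples at $(s,a)$ with weight $w_{x,z}$. Keep the upper half if $\ell_{\widehat p}(x)\ge z$, and the lower half otherwise.
3. Return the midpoint.

**Algorithm 2: LocalSolve$(x_0,\lambda,u)$.**

1. For every $(s,a)$, compute $z=\text{Calibrate}(s,a,x_0)$. Form $\widehat P_{s,a}$ from $N=\lceil C_2H\Gamma L/(\lambda u)\rceil$ fresh samples with weight $w_{x_0,z}$.
2. Return the fixed point of the map that applies $\widehat{\mathcal T}$ and then clips each coordinate to $[x_0(s)-2,\,x_0(s)+2]$.

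The map in step 2 is a $\gamma$-contraction of $\mathcal X$, so value iteration converges to its fixed point. Since we count only samples, we take this fixed point to be exact.

**Algorithm 3: TR-QVI.** Set $x=0$. If $B<1$, go directly to step 3.

1. *Warm start.* Repeat $\lceil H\log B\rceil$ times: compute $z_{s,a}=\text{Calibrate}(s,a,x)$ for all pairs, then set $x(s)\leftarrow\operatorname{opt}_a(\gamma z_{s,a}-c_{s,a})$.
2. *Localization.* For $j=\lceil2H\rceil+1,\dots,1$, set $x\leftarrow\text{LocalSolve}(x,1/8,j/5)$.
3. *Final solve.* Set $x\leftarrow\text{LocalSolve}(x,\bar\varepsilon/14,\bar\varepsilon/14)$. Output $\widehat G(x)$, converted to the original units, and its greedy policy.

## 5 Sample Complexity Analysis

### 5.1 Properties of the Sampling Routines

The next two lemmas are proved in Appendix A.

**Lemma 1 (Calibration).** Calibrate uses at most $C(1+e^{B'}/\Lambda)L\log(2+B')$ samples. With probability at least $1-e^{-L}\log_2(2+B')$, its output satisfies $|z-\ell_{P_{s,a}}(x)|\le2$.

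**Lemma 2 (Weighted estimation).** Let $w\ge1$, $p(w)\le9$ and $N\ge CL$. Fix a function $f$ and put $f^\circ=f-p(f)$. With probability at least $1-3e^{-L}$,

$$|\widehat p(f)-p(f)|\le C\sqrt{\frac{p\big((f^\circ)^2/w\big)L}{N}}+\frac{C\|f^\circ/w\|L}{N}.$$

### 5.2 Sample Complexity Upper Bounds

**Theorem 1 (Upper bound for ERM).** Let $\beta\ne0$, $\Lambda\in[1,\infty]$, $0<\varepsilon\le\min\{H,1/|\beta|\}$ and $\delta\in(0,1)$. With $L=C\log\frac{2SAH^2(1+|\beta|)}{\delta\varepsilon}$, TR-QVI is $(\varepsilon,\delta)$-policy-correct and $(\varepsilon,\delta)$-value-correct. It uses

$$T\le C\,SA\,\mathfrak C\,L\Big(\frac1{\varepsilon^2}+\beta^2\log^2(2H+|\beta|H)\Big)=\widetilde O\Big(\frac{SA\,\mathfrak C}{\varepsilon^2}\Big)$$

samples.

For a general $\rho$, we need to know how rare an event must be before it can be ignored. Given $p_0\in(0,1/2]$, let $\overline X$ equal $0$ on an independent event of probability $p_0$, and equal $X$ otherwise. We call $p_0$ a *resolution* for $\rho$ if

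$$\rho(\overline X)\ge\rho(X)-\frac{\varepsilon}{8H}\qquad\text{for all }X\text{ with values in }[0,H].\tag{3}$$

A resolution exists whenever $\rho$ is weakly continuous on the laws supported in $[0,H]$, since this set of laws is compact.

**Theorem 2 (Upper bound for general risk measures).** Let $\rho$ be consistent, let $\varepsilon\in(0,1]$, and let $p_0$ be a resolution. If $\Lambda\ge1/p_0$, there is an $(\varepsilon,\delta)$-policy-correct algorithm with

$$T\le C\,\frac{SAH^4}{\varepsilon^2}\,\iota\log\frac{2SAH\iota}{\delta\varepsilon},\qquad\text{where }\iota=\log\Big(3+\log\frac1{p_0}\Big).$$

**Remark 1.** For an OCE with finite utility $\mathsf u$, one may take $p_0=\varepsilon/(16H|\mathsf u(-H)|)$. The factor $\mathsf u(-H)^2$ in [3] is thus replaced by an iterated logarithm. In particular, CVaR at level $\tau$ has no polynomial dependence on $1/\tau$.

**Remark 2.** Entropic value-at-risk with KL radius $k$ is $\sup_{t>0}\{-t\log\mathbb Ee^{-X/t}-kt\}$. Put $\zeta=\varepsilon/(8H)$. Restricting the supremum to $t\ge t_0=\zeta/(2k)$ loses at most $\zeta/2$. On this range, passing from $X$ to $\overline X$ loses at most $p_0He^{H/t_0}$. Hence $p_0=\frac{\zeta}{2H}e^{-2kH/\zeta}$ is a resolution, and $\iota=O(\log((2+k)H/\varepsilon))$. The bound does not depend on the smallest transition probability.

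## 6 Proofs: Sample Complexity Upper Bounds

In place of the law of total variance used in risk-neutral analyses, we compose the value estimate with a slightly curved function. The resulting Jensen gap absorbs the estimation error. On $[-B,0]$, define

$$\psi(t)=\begin{cases}(1+t/B)^2,&B<1,\\ t/B+e^t,&B\ge1.\end{cases}$$

For a law $p$ and $x\in\mathcal X$, put

$$f=e^{x-\ell_p(x)},\qquad J_p(x)=p\big(f\psi(x)\big)-\psi(\ell_p(x)),$$

$$D=p\Big(\frac{(f-1)^2}{1+f}\Big),\qquad\chi=p\big((f-1)^2\big).$$

Since $e^B\le4(e^B-1-B)$ for $B\ge1$, and $e^B-1\le2B$ for $B<1$, we have

$$\mu^2\le\Gamma,\qquad\mu+\frac{e^B-1}{\Lambda}\le\frac{4\Gamma}{\mu}.\tag{4}$$

**Lemma 3 (The Jensen gap controls the variance).**

1. $|\psi|\le1$ and $0\le\psi'\le2/\mu$.
2. $\psi(\gamma t-c)\le\psi(t)+2/H$ for $t\in[-B,0]$ and $c\in[0,b]$.
3. $0\le J_p(x)\le2$ and $D+\chi/\Lambda\le5\Gamma\,(J_p(x)+1/H)$.
4. $J_p$ is $(6/\mu)$-Lipschitz on $\mathcal X$.

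*Proof.* Part 1 is immediate, and it gives $J_p\le2$.

For part 2, note that $\gamma t-c\in[-B,0]$ and $\psi(\gamma t-c)\le\psi(\gamma t)$. If $B<1$, use $\gamma t-t\le B/H$ and part 1. If $B\ge1$, use $(\gamma t-t)/B\le1/H$ and $e^{\gamma t}\le\gamma e^t+1-\gamma\le e^t+1/H$.

For part 3, let $k(y)=y\,\psi(\ell_p(x)+\log y)$. As $p(f)=1$,

$$J_p(x)=p\big(k(f)-k(1)-k'(1)(f-1)\big),\qquad k''(y)=\frac{(\psi'+\psi'')(\ell_p(x)+\log y)}{y}.$$

If $B<1$, then $k''(y)\ge2/(B^2y)$, and Taylor's theorem gives $J_p\ge D/B^2$. Also $f\le e$, so $\chi\le(1+e)D$. The claim follows.

If $B\ge1$, then $k''(y)\ge1/(By)+2e^{-B}$, and hence

$$J_p\ge\frac D{2B}+e^{-B}\chi.$$

Since also $D\le2$, we obtain $D\le2\min\{B,H\}(J_p+1/H)$ and $\chi\le4(e^B-1-B)J_p$. The claim follows again.

For part 4, differentiate the tilted law $pf$ along the segment from $x$ to $x'$. It changes by at most $2\|x-x'\|$ in $\ell_1$-norm. Now use part 1 and the fact that $\ell_p$ is 1-Lipschitz. ∎

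Every call to LocalSolve in TR-QVI satisfies

$$0<\lambda\le\mu/8,\qquad\lambda\le u\le\mu H.\tag{5}$$

We assume (5) in the next three lemmas.

**Lemma 4 (Accuracy at the local fixed point).** Suppose that the calibrations in LocalSolve succeed, and let $x$ be its output. With probability at least $1-CSA(\mu H/u)e^{-L}$, every pair satisfies

$$\big|\ell_{\widehat P_{s,a}}(x)-\ell_{P_{s,a}}(x)\big|\le\frac\lambda4J_{P_{s,a}}(x)+\frac uH.\tag{6}$$

*Proof.* Condition on $x_0$ and on all calibrations. Fix $(s,a)$, and write $p=P_{s,a}$ and $w=w_{x_0,z}$. Then $p(w)\le1+p(e^{x_0-z})\le1+e^2<9$.

First take a deterministic $x\in\mathcal X$ with $\|x-x_0\|\le2$. Then $f\le e^6e^{x_0-z}$, so

$$\frac1w\le\frac{2e^6}{1+f}+\frac1\Lambda.$$

By Lemma 3, $p((f-1)^2/w)\le C\Gamma(J_p(x)+1/H)$. Since $e^{-B}\le f\le e^B$, we have $|f-1|/(1+f)\le\mu$. Thus (4) gives $\|(f-1)/w\|\le C\Gamma/\lambda$. Moreover, (4) and (5) give $N\ge C_2L$.

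For large $C_2$, Lemma 2 and the AM–GM inequality yield

$$|\widehat p(f)-1|\le C\sqrt{\frac{\lambda(J_p(x)+1/H)\,u}{C_2H}}+\frac{Cu}{C_2H}\le\frac\lambda8\Big(J_p(x)+\frac1H\Big)+\frac u{8H}\le\frac12.$$

As $\ell_{\widehat p}(x)-\ell_p(x)=\log\widehat p(f)$, it follows that

$$|\ell_{\widehat p}(x)-\ell_p(x)|\le\frac\lambda4J_p(x)+\frac u{2H}.\tag{7}$$

The actual output depends on the samples, which we handle as in [8]. For $t\in[x_0(s)-2,x_0(s)+2]\cap[-B,0]$, let $x^t$ be the fixed point of the clipped map with coordinate $s$ frozen at $t$. This vector is independent of the fresh samples at $s$. By contraction, $\|x^t-x^{t'}\|\le|t-t'|$. By uniqueness, the output $x$ equals $x^{x(s)}$.

Apply (7) to $x^t$ for all $t$ in a grid of mesh $d=u/(5H)$, which needs $O(\mu H/u)$ points. Both $\ell_p$ and $\ell_{\widehat p}$ are 1-Lipschitz, and so is $\lambda J_p$. Passing from the nearest grid point to the output therefore adds at most $2d+d/4\le u/(2H)$. A union bound finishes the proof. ∎

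Define the two transformations

$$\phi_\pm(t)=t+g_\pm(t),\qquad g_\pm(t)=\log(1\pm\lambda\psi(t)).$$

On $[-1/8,1/8]$, the derivative of $\log(1+y)$ lies in $[8/9,8/7]$. Hence

$$|g_\pm|\le\tfrac87\lambda,\qquad\tfrac57\le\phi_\pm'\le\tfrac97.\tag{8}$$

**Lemma 5 (Comparison).** If $x\in\mathcal X$ satisfies (6), then

$$G_{s,a}(\phi_+(x))\ge\phi_+(\widehat G_{s,a}(x))-\frac{5u}H,\qquad G_{s,a}(\phi_-(x))\le\phi_-(\widehat G_{s,a}(x))+\frac{5u}H.$$

*Proof.* Drop the indices, and write $t=\ell_p(x)$ and $J=J_p(x)$. The definition of $\phi_\pm$ gives the identity

$$\ell_p(\phi_\pm(x))=t+\log\big(1\pm\lambda(\psi(t)+J)\big).$$

Here $|\psi(t)+J|\le1$, so $\pm[\ell_p(\phi_\pm(x))-\phi_\pm(t)]\ge\frac89\lambda J$. Lemma 3(2) and (8) give

$$\pm\big[g_\pm(\gamma t-c)-\gamma g_\pm(t)\big]\le\frac{16\lambda}{7H}+\frac{8\lambda}{7H}.$$

Combining the two estimates,

$$\pm\big[G(\phi_\pm(x))-\phi_\pm(G(x))\big]\ge\frac89\gamma\lambda J-\frac{24\lambda}{7H}.$$

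By (6) and (8), replacing $\phi_\pm(G(x))$ with $\phi_\pm(\widehat G(x))$ costs at most $\frac97\gamma(\lambda J/4+u/H)$. The coefficient of $J$ stays nonnegative, and $(24\lambda+9u)/7\le5u$. ∎

We measure progress by

$$E_\lambda(x)=\max_s\max\big\{\phi_+(x(s))-x^*(s),\ x^*(s)-\phi_-(x(s))\big\}.$$

By (8), this differs from $\|x-x^*\|$ by at most $8\lambda/7$.

**Lemma 6 (Progress).** If the output $x$ of LocalSolve$(x_0,\lambda,u)$ satisfies (6) at all pairs, then

$$E_\lambda(x)\le\max\{5u,\ E_\lambda(x_0)-10/7\}.$$

If also $x=\widehat{\mathcal T}x$, and $\pi$ is greedy for $\widehat G(x)$, then $\|x-x^\pi\|\le7u$.

*Proof.* Let $s$ attain $m=\max_s(\phi_+(x(s))-x^*(s))$. Suppose first that $x(s)\le(\widehat{\mathcal T}x)(s)$. The increasing function $\phi_+$ commutes with $\operatorname{opt}$, so Lemma 5 gives

$$x^*(s)+m=\phi_+(x(s))\le(\mathcal T\phi_+(x))(s)+\frac{5u}H\le x^*(s)+\gamma m+\frac{5u}H.$$

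Hence $m\le5u$. Otherwise the lower clip is active, so $x(s)=x_0(s)-2$. Then (8) gives $m\le E_\lambda(x_0)-10/7$. The argument for $\phi_-$ is symmetric.

For the second claim, repeat the first case with the action fixed to $\pi(s)$ and with $x^\pi$ in place of $x^*$. This gives $\|x-x^\pi\|\le5u+8\lambda/7\le7u$. ∎

### 6.1 Proof of Theorem 1

The failure probabilities in Lemmas 1 and 4 sum to $e^{-L}$ times a polynomial in $SA$, $H$, $1+b$ and $H/\varepsilon$. By the choice of $L$, all their conclusions hold with probability at least $1-\delta$. We work on this event.

Suppose $B\ge1$. Each warm-start step is within 2 of an exact Bellman step. The warm start therefore ends with $\|x-x^*\|\le1+2H$, so $E_{1/8}(x)\le\lceil2H\rceil+2$. By Lemma 6 and induction, $E_{1/8}(x)\le j$ after the localization step with index $j$. The center $x_0$ of the final solve thus satisfies $\|x_0-x^*\|\le8/7$. If $B<1$, this already holds for $x_0=0$.

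In the final solve, $\lambda=u=\bar\varepsilon/14\le1/14$, so $E_\lambda(x_0)<10/7$. Lemma 6 gives $E_\lambda(x)\le5u$, and hence $\|x-x^*\|\le7u\le1/2$. Consequently $\|x-x_0\|<2$, no clip is active, and $x=\widehat{\mathcal T}x$. The second part of Lemma 6 now gives

$$\|x^*-x^\pi\|\le14u=\bar\varepsilon.$$

For the $Q$-values, Lemma 5 and $\phi_+(x)\le x^*+5u$ give $\phi_+(\widehat G_{s,a}(x))\le G_{s,a}(x^*)+5u$. Together with the symmetric inequality, this gives $\|\widehat G(x)-G(x^*)\|\le7u$.

It remains to count the samples per pair. If $B<1$, calibration uses none. If $B\ge1$, there are $O(H\log(2+B))$ calibrations, each using $O(\Gamma L\log(2+B))$ samples. Localization uses a further $O(H\Gamma L\sum_j1/j)=O(H\Gamma L\log2H)$ samples. The final solve uses $O(H\Gamma L/\bar\varepsilon^2)$. Substituting $H\Gamma=\beta^2\mathfrak C$ proves the theorem. ∎

### 6.2 Proof of Theorem 2

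Take $L=C\log(2SAH\iota/(\delta\varepsilon))$. We apply Lemmas 1 and 2 a number of times polynomial in $SAH/\varepsilon$, each time to functions fixed before the relevant samples are drawn. We may therefore assume that all applications succeed.

**Step 1: one weight for all thresholds.** Fix $p=P_{s,a}$, a vector $V\in[0,H]^{\mathcal S}$, and a grid $\mathbb T=\{0,\xi,2\xi,\dots,H\}$. Let $X=V(s')$ with $s'\sim p$. For $t\ge0$, let

$$F_V(t)=\mathbb P(\overline X\le t)=p_0+(1-p_0)\,\mathbb P(X\le t).$$

For each $t\in\mathbb T$, run Calibrate on $x=\log\max\{\mathbf 1_{V\le t},p_0\}$ with $B'=\log(1/p_0)$. Exponentiating its output gives $m(t)\in[p_0,1]$ within a factor $e^2$ of $F_V(t)$. Each run costs $O(\iota L)$ samples. Define

$$w(s')=\max\Big\{1,\ \max_{t\in\mathbb T}\frac{(t-V(s'))_+}{H\,m(t)}\Big\}\in[1,1/p_0].$$

Since $F_V$ is nondecreasing, $w(s')\le1+\frac{e^2}H\int_{V(s')}^H\frac{dr}{F_V(r)}$. Fubini's theorem gives $p(w)\le1+e^2$.

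Let $t\in\mathbb T$ and $v\in[\xi,H]$, and suppose that $0\le g\le\min\{v,(t-V)_+\}$. Then $p(g)\le vF_V(t)$ and $g/w\le e^2HF_V(t)$. The variance term in Lemma 2 is thus at most $CHvF_V(t)^2$, and the range term is at most $CHF_V(t)$. Consequently,

$$\lceil CHvL/\xi^2\rceil\text{ samples give }\quad|\widehat p(g)-p(g)|\le\xi F_V(t).\tag{9}$$

The same samples serve all thresholds.

**Step 2: estimating the risk.** Suppose that we have estimates with

$$|\widehat I(t)-I_X(t)|\le2\xi F_V(t)\qquad(t\in\mathbb T).\tag{10}$$

Put $U(t)=\widehat I(t)+2e^2\xi m(t)$ and $K=2+2e^4$. Then $I_X\le U\le I_X+K\xi F_V$ on $\mathbb T$. Define

$$\widehat\rho=\inf\{\rho(Y):0\le Y\le H,\ I_Y\le U\text{ on }\mathbb T\}.$$

As $X$ is feasible, $\widehat\rho\le\rho(X)$. For a feasible $Y$ and $t\in\mathbb T$,

$$I_{\overline Y}(t)\le I_{\overline X}(t)+K\xi F_V(t)\le I_{\overline X}(t+K\xi),$$

because $I_{\overline X}$ is convex with right derivative $F_V$.

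Rounding $t$ up to the grid gives $I_{\overline Y}(t)\le I_{\overline X}(t+(K+1)\xi)$ on $[0,H]$. This extends to all $t$, since the left side vanishes below 0 and both sides have slope 1 above $H$. Consistency and (3) now give $\rho(Y)\ge\rho(\overline Y)\ge\rho(X)-(K+1)\xi-\varepsilon/(8H)$. Thus

$$\rho(X)-(K+1)\xi-\frac\varepsilon{8H}\le\widehat\rho\le\rho(X).\tag{11}$$

**Step 3: value iteration.** Start with $V=0$ and any policy $\pi$. Run epochs with $u=H,H/2,\dots$ while $u>\varepsilon$. We maintain

$$V(s)\le R(s,\pi(s))+\gamma\rho_{s,\pi(s)}(V)\qquad\text{for all }s,\tag{12}$$

which implies $V\le V^\pi\le V^*$.

An epoch starts at a vector $V_0$ with $\|V^*-V_0\|\le u$. It uses $\xi=u/\lceil8(K+1)H\rceil$, so that $u$ and $H$ are multiples of $\xi$. At its start, estimate $P_{s,a}((t-V_0)_+)$ for all pairs and all $t\in\mathbb T$, using Step 1 at $V_0$ with $v=H$.

The iterates of the epoch increase, so $V_0\le V\le V_0+u$. Write

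$$(t-V)_+=(t-u-V_0)_++g_t,\qquad0\le g_t\le\min\{u,(t-V)_+\}.$$

The first term vanishes for $t<u$. For $t\ge u$, its mean is already known within $\xi F_{V_0}(t-u)\le\xi F_V(t)$. Estimate the mean of $g_t$ from fresh samples, using Step 1 at $V$ with $v=u$. This gives (10), and (11) becomes

$$\rho_{s,a}(V)-\frac u{4H}\le\widehat\rho_{s,a}\le\rho_{s,a}(V).$$

Replace $V(s)$ by $\max_a\{R(s,a)+\gamma\widehat\rho_{s,a}\}$ wherever this is an increase, and let $\pi$ take the maximizing action there. Monotonicity of $\rho$ preserves (12). The new error is at most $\gamma\|V^*-V\|+u/(4H)$. After $\lceil2H\rceil$ iterations it is at most $e^{-2}u+u/4\le u/2$, and the epoch ends. By (12), the final policy is $\varepsilon$-optimal.

Per pair, an epoch uses $O(H^4L/u^2)$ samples for the initial estimates. It uses $O(H^4L/u)$ for the functions $g_t$, and $O(H^3\iota L/u)$ for calibration. Summing over the epochs and using $\varepsilon\le1$ proves the theorem. ∎

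## 7 Sample Complexity Lower Bounds

Both theorems in this section assume $\gamma\ge1/2$, $A\ge2$ and $\delta\le1/4$. They hold for every $\Lambda\in[1,\infty]$.

**Theorem 3 (Lower bound for ERM).** There is an absolute constant $C_0$ with the following property. If $\beta\ne0$, $S\ge128\sqrt H$ and $\varepsilon\le\min\{H,1/|\beta|\}/C_0$, then every $(\varepsilon,\delta)$-policy-correct algorithm has

$$T\ge\frac{SA\,\mathfrak C}{C_0\,\varepsilon^2}.$$

**Theorem 4 (Lower bound for CVaR).** Let $\rho$ be CVaR at a level $\tau\in(0,1/2]$, that is, the mean of the worst $\tau$-fraction of outcomes. If $S\ge2$ and $\varepsilon\le H/16$, then every $(\varepsilon,\delta)$-policy-correct algorithm has $T\ge SAH^4/(C\varepsilon^2)$.

**Proof sketch.** Complete proofs are in Appendix B. When there are two successors, a weight shifts the log-odds of all candidate models by the same amount. It can make a rare transition frequent, but it cannot magnify a difference in log-odds.

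For the exponential term of (1), we add a self-loop to the construction of [1]. A strong bias makes this instance easy, so the first term needs another one. We use a random walk on a cycle whose value function is a cosine. All its transitions have probability close to $1/2$, and small changes in their odds accumulate over the whole horizon.

**Remark 3.** Theorem 3 extends to $\beta=0$, with $\mathfrak C=H^3$. Indeed, Hoeffding's lemma shows that the ERM and risk-neutral values of any policy differ by at most $|\beta|H^3/8$, so we may let $\beta\to0$. For $\Lambda\ge e^{|\beta|H}$ and $|\beta|\ge1/H$, ERM is therefore cheaper than risk neutrality by a factor $H\max\{|\beta|,\beta^2\}$, up to logarithms. This compares the two problems at the same accuracy and with the same simulator.

## 8 Concluding Remarks

The sample complexity of recursive ERM has two parts. The exponential part is the cost of observing rare transitions, and it falls in proportion to the available bias. The remaining part never exceeds the risk-neutral cost. For general risk measures, sufficient bias gives one polynomial rate.

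The biasable simulator is a stronger form of access than a generative model, and our results do not contradict [1]. In fact, Theorem 3 shows that polynomial sample complexity requires $\Lambda$ to be within a polynomial factor of $e^{|\beta|H}$, or larger.

Our lower bounds concern policy learning, and we do not know whether value learning can be cheaper. We have not determined the ERM rate for $\varepsilon\gg1/|\beta|$ or for $S\ll\sqrt H$. It would also be useful to treat simulators whose bias factors are known only approximately.

## References

1. O. Mortensen, M. S. Talebi. Recursive entropic risk optimization in discounted MDPs: Sample complexity bounds with a generative model. arXiv:2506.00286, 2025.
2. A. Bahrami, O. Mortensen, M. S. Talebi. Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931, 2026.
3. O. Mortensen, M. S. Talebi. On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763, 2026.
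4. A. Essakine, C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.
5. Z. Deng, S. Khan, S. Zou. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. arXiv:2503.08934, 2025.
6. Y. Wang, Z. Deng, N. D. Bastian, S. Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592, 2026.
7. M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
8. A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
9. A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.
10. G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.
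11. Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.
12. Y. Fei, Z. Yang, Y. Chen, Z. Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2021.
13. Y. Vardi. Empirical distributions in selection bias models. *Annals of Statistics*, 1985.
14. G. M. Torrie, J. P. Valleau. Nonphysical sampling distributions in Monte Carlo free-energy estimation: Umbrella sampling. *Journal of Computational Physics*, 1977.
15. T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.
16. C. H. Bennett. Efficient estimation of free energy differences from Monte Carlo data. *Journal of Computational Physics*, 1976.
17. T. P. I. Ahamed, V. S. Borkar, S. Juneja. Adaptive importance sampling technique for Markov chains using stochastic approximation. *Operations Research*, 2006.
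18. J. Frank, S. Mannor, D. Precup. Reinforcement learning in the presence of rare events. *ICML*, 2008.
19. A. Tamar, Y. Glassner, S. Mannor. Optimizing the CVaR via sampling. *AAAI*, 2015.
20. I. Greenberg, Y. Chow, M. Ghavamzadeh, S. Mannor. Efficient risk-averse reinforcement learning. *NeurIPS*, 2022.
21. C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 2015.
22. T. Mao, R. Wang. Risk aversion in regulatory capital principles. *SIAM Journal on Financial Mathematics*, 2020.
23. H. Föllmer, A. Schied. *Stochastic Finance*, 4th ed., Section 4.5. De Gruyter, 2016.
24. E. Jouini, W. Schachermayer, N. Touzi. Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics*, 2006.
25. P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

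## Appendix A. Analysis of TR-QVI: Missing Proofs

### A.1 Proof of Lemma 1

Consider one test at $z\in[-B',0]$. Put $p=P_{s,a}$, $h=e^{x-z}$, $w=w_{x,z}$ and $M=1+e^{B'}/\Lambda$. The test checks the sign of the sample mean of $Y=(h-1)/w$.

Let $\nu=(p(h)+1)/p(w)$. Since $w\le1+h$, we have $\nu\ge1$. Under $p^w$,

$$|Y|\le M,\qquad\mathbb EY=\frac{p(h)-1}{p(w)},\qquad\mathbb EY^2\le M\nu.$$

If $|\ell_p(x)-z|\ge1$, then $|\mathbb EY|\ge\nu\tanh(1/2)$. By Bernstein's inequality, $n$ samples give the wrong sign with probability at most $e^{-n/(CM)}$. This is at most $e^{-L}$ for large $C_1$.

If no such error occurs, $\ell_p(x)$ stays within distance 1 of the current interval. The final interval has length at most 2, and there are at most $\log_2(2+B')$ tests. ∎

### A.2 Proof of Lemma 2

By (2), $\widehat p(f)-p(f)$ is the sample mean of $f^\circ/w$ divided by the sample mean of $1/w$. Under $p^w$, the variable $f^\circ/w$ has mean zero and variance at most $p((f^\circ)^2/w)$, so Bernstein's inequality bounds the numerator. The variable $1/w$ lies in $(0,1]$ and has mean $1/p(w)\ge1/9$. By Hoeffding's inequality, the denominator is at least $1/18$ with probability at least $1-e^{-L}$. ∎

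## Appendix B. Proofs of Lower Bounds

### B.1 An Information Bound for Biased Samples

Each construction has a set $\mathcal S_0$ of decision states. At $s\in\mathcal S_0$, all actions have the same reward and the same two successors. One hidden *special* action $\theta_s$ has odds $o_s'$ for the first successor, and all other actions have odds $o_s$.

**Lemma 7.** Suppose that, for all $s\in\mathcal S_0$,

$$\tfrac12\log^2(o_s'/o_s)\,\min\big\{\tfrac14,\ \Lambda\max\{o_s,o_s'\}\big\}\le\kappa.$$

Consider an algorithm with $T\le|\mathcal S_0|A/(2048\kappa)$. For some $\theta$, with probability at least $2/7$, its policy differs from $\theta$ on more than $1/8$ of $\mathcal S_0$.

*Proof.* A weight multiplies both odds by the same factor, which is at most $\Lambda$. In terms of the log-odds $y$, the KL divergence between Bernoulli laws is the Bregman divergence of $\log(1+e^y)$. The second derivative of this function is at most $\min\{1/4,e^y\}$. Hence the divergence between the two biased laws is at most $\kappa$, for every admissible weight.

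We continue with the averaging argument of [25]. Draw $\theta$ uniformly, fix $s$ and the other coordinates of $\theta$, and put $n=A/(128\kappa)$. Stop the algorithm without output if it attempts more than $n$ calls at $s$. Let $\mathbb P_a$ be the law of the stopped run when $\theta_s=a$, and let $\mathbb P_0$ be its law when no action at $s$ is special.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\kappa\,\mathbb E_0N_{s,a}$, where $N_{s,a}$ counts the calls at $(s,a)$. By the inequalities of Pinsker and Jensen,

$$\frac1A\sum_a\mathbb P_a(\pi(s)=a)\le\frac1A+\sqrt{\frac{\kappa n}{2A}}\le\frac9{16}.$$

In the original run, at most $T/n\le|\mathcal S_0|/16$ states receive more than $n$ calls. The expected fraction of correct states is therefore at most $5/8$. By Markov's inequality, this fraction reaches $7/8$ with probability at most $5/7$. ∎

### B.2 Proof of Theorem 3

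We use the variables of Section 4, in which any costs in $[0,b]$ correspond to valid rewards. Let $\varsigma=-\operatorname{sign}\beta$, so that the agent maximizes $\varsigma x$. The assumption on $\varepsilon$ reads $\bar\varepsilon\le\mu/C_0$. It suffices to prove the bound for each term of $\Gamma$ separately. If $B<1$, the first term dominates the second.

**The exponential term, for $B\ge1$.** Take one absorbing state with cost 0, so that its value is $x=0$. Every other state is a decision state with cost $b$. It moves to the absorbing state with some probability $p$, and otherwise stays put.

Writing its value as $x=y-B$, the Bellman equation becomes $e^{y/\gamma}=(1-p)e^y+pe^B$. A prescribed $y\in[1/8,3/8]$ is therefore obtained with the odds

$$o(y)=\frac p{1-p}=\frac{e^y\,(e^{y/(H-1)}-1)}{e^B-e^{y/\gamma}}.$$

Since $H\ge2$ and $y/\gamma\le3/4$, we have $0<o(y)\le C/(He^B)$ and $|(\log o)'(y)|\le C$ on this interval.

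Use $y=1/4$ for ordinary actions and $y=1/4+2\varsigma\bar\varepsilon$ for the special action. Every wrong choice then loses $2\bar\varepsilon$ at its state. Lemma 7 applies with $\kappa=C\Lambda\bar\varepsilon^2/(He^B)$, and gives

$$T\ge\frac{SAHe^B}{C\Lambda\bar\varepsilon^2}.$$

**The polynomial term.** Let

$$n=64\Big\lceil\sqrt{\min\{H,1/b\}}\,\Big\rceil\le128\sqrt H,\qquad\alpha=\mu/4,\qquad d=\alpha/n.$$

Checking the cases $b\le1/H$, $1/H\le b\le1$ and $b\ge1$ gives

$$Hd^2\asymp\min\{B^2,B,H\}.\tag{13}$$

*Construction.* Take $\lfloor S/n\rfloor$ disjoint copies of the cycle $\mathbb Z_n$ as decision states, and make the other states absorbing. For a function $v$ on a cycle, write

$$\mathsf Mv(k)=\frac{v(k+1)+v(k-1)}2,\qquad\nabla v(k)=\frac{v(k+1)-v(k-1)}2.$$

Let $q_{k,t}$ put mass $\frac12\pm t$ on $k\pm1$. Then

$$\log q_{k,t}(e^v)=\mathsf Mv(k)+\log\cosh\nabla v(k)+\log\big(1+2t\tanh\nabla v(k)\big).\tag{14}$$

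Set $\bar x(k)=-B/2+\alpha\cos(2\pi k/n)$. An action with parameter $t$ at $k$ has transition law proportional to $q_{k,t}\,e^{-\bar x}$. Ordinary actions have $t=0$. The special action has $t=\varsigma\eta\operatorname{sign}\nabla\bar x(k)$, where $\eta\le1/4$ is chosen below. Lemma 7 thus applies with $\kappa=C\eta^2$.

All actions at $k$ have the cost

$$c_k=-\gamma\log q_{k,0}(e^{-\bar x})-\bar x(k)=-\frac{\bar x(k)}H+\gamma\big(\mathsf M\bar x-\bar x-\log\cosh\nabla\bar x\big)(k).$$

The first term on the right lies in $[b/4,3b/4]$. The second has absolute value at most $2\pi^2(\alpha+\alpha^2)/n^2\le b/4$, since $n^2\ge4096\mu/b$. Hence $c_k\in[0,b]$.

*Values of policies.* Fix a policy, and let $t_k$ be the parameter of its action at $k$. Its value is $\bar x+y$, where

$$y(k)=g(k)+\gamma\log q_{k,t_k}(e^y),\qquad g(k)=-\gamma\log\big(1-2t_k\tanh\nabla\bar x(k)\big).\tag{15}$$

Here $g(k)=0$ for an ordinary action, and $\varsigma g(k)\asymp\eta d\,|\sin(2\pi k/n)|$ for the special action.

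Let $h$ solve the linear equation $h=g+\gamma\mathsf Mh$. Then $\|h\|\le H\|g\|$, and the mean of $h$ over the cycle is $H$ times the mean of $g$. The identity $\gamma(\mathsf Mh-h)=h/H-g$ shows that the second differences of $h$ are at most $8\|g\|$ in absolute value. The first differences sum to zero around the cycle, so $\|\nabla h\|\le8n\|g\|\le Cn\eta d$.

By (14), $h$ satisfies (15) up to a residual of at most

$$\tfrac12\|\nabla h\|^2+4\eta\|\nabla h\|\le Cn\eta^2d,$$

where we used $nd\le1$. Equation (15) is the fixed-point equation of a $\gamma$-contraction. Therefore

$$\|y-h\|\le CHn\eta^2d.\tag{16}$$

*The cost of mistakes.* Suppose that a policy differs from $\theta$ on more than $1/8$ of the decision states. Then it does so on some cycle. At most $n/32+2\le n/16$ states of that cycle have $|\sin(2\pi k/n)|<\sin(\pi/64)$. At least $n/16$ of the mistakes therefore each lower $\varsigma g$ by at least $\eta d/C$.

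Apply (16) to this policy and to $\theta$, and average over the cycle. For an absolute constant $C_3\ge1$, the policy loses at least

$$\Big(\frac1{C_3}-C_3n\eta\Big)H\eta d$$

against $\theta$ at some state.

Choose $\eta=4C_3\bar\varepsilon/(Hd)$. Since $n^2\le CH$, we have $n\eta\le C\bar\varepsilon/\mu\le C/C_0$. For large $C_0$, it follows that $\eta\le1/4$ and that the loss is at least $2\bar\varepsilon$. Lemma 7 and (13) now give

$$T\ge\frac{SA}{C\eta^2}\ge\frac{SAH\min\{B^2,B,H\}}{C\bar\varepsilon^2}.$$

Together with the exponential term, this proves the theorem. ∎

### B.3 Proof of Theorem 4

Take one absorbing state with reward 1. Every other state is a decision state with reward 0. It stays put with probability $\tau(1-y)$, and otherwise moves to the absorbing state. Its value solves $V=\gamma((1-y)V+yH)$, so

$$V(y)=\frac{\gamma yH}{1/H+\gamma y},\qquad V'(y)\ge\frac{H^2}8\quad\text{for }0\le y\le\frac1H.$$

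Use $y=0$ for ordinary actions and $y=16\varepsilon/H^2\le1/H$ for the special action. Every wrong choice loses at least $2\varepsilon$. Since $\tau\le1/2$ and $y\le1/2$, the two log-odds differ by at most $64\varepsilon/H^2$. Lemma 7 with $\kappa=C\varepsilon^2/H^4$ proves the theorem. ∎
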